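\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lemma}[thm]{Lemma}

\title[A FitzHugh--Nagumo network from voltage snapshots]{Estimating a mean-field FitzHugh--Nagumo network\\ from voltage snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $N$ noisy FitzHugh--Nagumo neurons with mean-field coupling and a constant current, when the recovery variables are hidden and no neuron can be followed in time. At most five combinations of the six parameters are then identifiable. We work on a compact parameter set where the recovery rate $b>0$ and the recovery gain $c$ satisfy $b^2\le c$, as they do whenever the isolated neuron has a Hopf bifurcation. We estimate all five parameters at the rate $N^{-1/2}$ from the mean potential, recorded over a time of order $\log N$, and from a fixed number of moments of a fixed number of voltage snapshots. The initial configuration is arbitrary, subject to a Gaussian moment bound, and no stability, genericity or rank condition is imposed. For a sample from an equilibrium, a single snapshot suffices. The proof rests on an expansion of the voltage tail and of its parameter derivatives, in which the hidden variable contributes a term proportional to $c^{6/5}/b$. The expansion also gives identifiability, without a rate, on any fixed time interval, for all $b,c>0$ and all compactly supported initial laws.
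\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting}

Let $X^i_t$ be the membrane potential of the $i$-th of $N$ neurons, $Y^i_t$ its recovery variable and $\bar X_t=N^{-1}\sum_iX^i_t$ the mean potential. The FitzHugh--Nagumo network with electrical synapses is
\begin{equation}\label{eq:network}
\left\{\begin{array}{l}
dX^i_t=\big(X^i_t-\tfrac13(X^i_t)^3-Y^i_t-\lambda(X^i_t-\bar X_t)\big)dt+\sqrt{2D}\,dB^i_t,\\[1mm]
dY^i_t=(cX^i_t+a-bY^i_t)\,dt,
\end{array}\right.
\end{equation}
where the $B^i$ are independent Brownian motions. Its mean-field limit is studied by Mischler, Qui\~ninao and Touboul \cite{MQT}. The limit need not relax to an equilibrium: Lu\c con and Poquet \cite{LP} show that noise and coupling can create collective oscillations.

Fonte Sanchez and Hoffmann \cite{FH} propose to estimate the parameters from population moments. They obtain the rate $N^{-1/2}$ from the joint moments of the two variables, provided a certain matrix of moments is invertible. Two obstacles remain. The recovery variable is a modelling device and cannot be recorded. Moreover, the invertibility is not established, and it depends on the unknown state of the network. We ask whether unlabelled voltages alone determine the network, whatever its state.

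The model of \cite{FH} has parameters $(I,\bar a,\bar b,\bar c,\lambda,\sigma^2)$, where $I$ is a constant current added to the first equation. Replacing $Y^i$ by $Y^i-I$ leaves the voltages unchanged and gives \eqref{eq:network}, with $a=\bar a-\bar bI$, $b=\bar b$, $c=\bar c$ and $2D=\sigma^2$. When the initial recovery variables are unknown, the most one can hope to estimate is therefore
$$\vartheta=(a,b,c,\lambda,D).$$

\subsection{Main results}

We answer the question in three stages.\\

\noindent{\bf 1)} \emph{The hidden variable is visible in the voltage tail.} Let $(\mu_t)$ solve the mean-field equation with a compactly supported initial law, let $b,c,D>0$ and put $\xi=(3Dq)^{1/3}$. For $t>0$ and $q\to\infty$, Theorem \ref{thm:tail} gives
$$D\log\int e^{qx}\mu_t(dx,dy)=\frac{\xi^4}{4}+\frac{1-\lambda}{2}\,\xi^2+\frac{25\cdot6^{1/5}}{36}\,\frac{c^{6/5}}{b}\big(1-e^{-6bt/5}\big)\xi^{6/5}+o(\xi^{6/5}).$$
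Hence two voltage marginals determine $(b,c,\lambda,D)$, and the voltage marginals on an interval $[0,T]$ determine $\vartheta$ and the joint initial law (Theorem \ref{thm:fixed}).\\

\noindent{\bf 2)} \emph{The inverse problem is Lipschitz stable.} On a compact parameter set with $b^2\le c$, and for a given history of the mean potential, finitely many voltage moments at finitely many late times control $\vartheta$ (Theorem \ref{thm:stab}). In particular, any two equilibria $\mu,\tilde\mu$, with parameters $\vartheta,\tilde\vartheta$ in this set, satisfy
$$|\vartheta-\tilde\vartheta|\le C\max_{1\le j\le J}\Big|\int x^j\,d(\mu-\tilde\mu)\Big|$$
for some finite $J$ (Theorem \ref{thm:eq}). A single voltage histogram, which carries no temporal information, thus determines the coupling, the noise and the time constant of a variable that is never observed.\\

\noindent{\bf 3)} \emph{The parametric rate holds in every dynamical regime.} On the same parameter set, and for every initial configuration with a bounded Gaussian moment, we construct in Theorem \ref{thm:est} an estimator such that
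$$\E\big[|\widehat\vartheta-\vartheta|^2\big]\le C\big(N^{-1}+e^{-2\gamma T}\big),\qquad T_0\le T\le e^{N/2}.$$
It uses $\bar X$ on $[0,T]$ and $J$ moments of a fixed number of voltage snapshots. For $T=(2\gamma)^{-1}\log N$ its rate is $N^{-1/2}$. This is within a factor of order $\sqrt{\log N}$ of what any estimator could achieve from all $2N$ trajectories.\\

The third term in {\bf 1)} reflects post-inhibitory rebound. The cheapest way for a neuron to reach a very high potential is to stay hyperpolarised first, which lowers its recovery variable. The effect depends on the cubic term: in a stable linear model the equilibrium voltage is Gaussian and carries only two numbers. We analyse it with the logarithmic transformation of stochastic control \cite{Fl,Fo,BD} and with the completion of squares used for gradient systems in Freidlin--Wentzell theory \cite{FW}.

For {\bf 2)}, the closest work is that of Browning \emph{et al.} \cite{Br}. They eliminate a hidden variable from the moment equations of polynomial diffusions, and read off identifiable parameters under a linear independence property of the observed moments, which they conjecture. We use the same elimination. At equilibrium all moments are constant and that property fails, so we supply the missing equations from the tail. For fully observed elliptic diffusions, Yu and Li \cite{YL} prove identifiability from time marginals for generic initial laws, and Nickl, Pavliotis and Ray \cite{NPR} recover an interaction potential under a condition on the initial law. In such nonparametric problems stationarity is an obstruction, see also Yao, Chen and Yang \cite{YCY}.

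As to {\bf 3)}, Amorino and Pilipauskait\.e \cite{AP} treat partially observed kinetic particle systems, using labelled trajectories of the smooth coordinate. Samson, Tamborrino and Tubikanec \cite{STT} fit a single stochastic neuron to its voltage trace by simulation. Ratas and Pyragas \cite{RP} remove unknown hidden initial data by synchronising a mean-field model with the observed mean potential, and test the method numerically on quadratic integrate-and-fire networks. Our estimator follows the same principle, which is also related to the linearisation of Pavliotis and Zanoni \cite{PZ}. We prove that synchronisation holds for \eqref{eq:network} at any coupling strength (Theorem \ref{thm:track}).

Three limitations should be kept in mind. The number of moments and the constants are not explicit and may be very large. We do not prove the rate $N^{-1/2}$ on a fixed horizon out of equilibrium. For $b^2>c$ we prove only the identifiability in {\bf 1)}, and no rate.

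\section{Main results}

\subsection{Model and assumptions}

Write $z=(x,y)$, $Z=(X,Y)$, $\mu(\phi)=\int\phi\,d\mu$ and $\mu^N_t=N^{-1}\sum_i\delta_{Z^i_t}$. Fix a compact box $\mathcal B\subset\{\vartheta\in\R^5: b,c,D>0\}$. For $K>0$ let $V_K(z)=e^{K|z|^2}$.

\begin{assumption}\label{ass:par}
The parameter belongs to $\Theta=\{\vartheta\in\mathcal B: b^2\le c\}$.
\end{assumption}

\begin{assumption}\label{ass:init}
The initial configuration is deterministic, and $\mu_0^N(V_{8K_0})\le M$ for given $K_0>0$ and $M\ge1$.
\end{assumption}

If the Jacobian of the isolated deterministic neuron has zero trace at a rest point, its determinant there is $c-b^2$. A Hopf bifurcation therefore requires $b^2<c$. The classical values are $b=0.064$ and $c=0.08$. Random initial data independent of the noise can be handled by conditioning.

Put $p(x)=(1-\lambda)x-x^3/3$ and $g(z)=cx+a-by$. Given $R>0$, an \emph{input} is a continuous function $m$ of time with values in $[-R,R]$. The neuron driven by $m$ is
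\begin{equation}\label{eq:driven}
dX_t=\big(p(X_t)-Y_t+u_t\big)dt+\sqrt{2D}\,dB_t,\qquad dY_t=g(Z_t)\,dt,\qquad u_t=\lambda m_t .
\end{equation}
We denote its generator by $L_t=D\partial_x^2+(p-y+u_t)\partial_x+g\partial_y$ and its transition operators by $P_{s,t}$. The law of $Z_t$ \emph{when $Z_0=(0,0)$} is denoted by $\nu_t=\nu_t^{\vartheta,m}$.

A \emph{mean-field solution} is the flow of marginals $(\mu_t)$ of \eqref{eq:driven}, from some initial law, for an input that satisfies $m_t=\mu_t(x)$. It is an \emph{equilibrium} if it is constant in time.

Finally, let $\|\phi\|_{k,K}=\max_{|\alpha|\le k}\sup|\partial^\alpha\phi|/V_K$. Let $\mathcal T$ be the space of smooth functions for which all these norms are finite. It contains the polynomials and the functions $e^{qx}$. For a signed measure, set
$$\|\mu\|_*=\sup\big\{|\mu(\phi)|:\phi\in\mathcal T,\ \|\phi\|_{5,K_0}\le1\big\}.$$

\subsection{Probabilistic results}

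\subsubsection*{Synchronisation by the mean potential}
In the next statement, $\nu_t^{\vartheta,\bar X}$ is the deterministic map $m\mapsto\nu_t^{\vartheta,m}$ evaluated at the realised path $\bar X$.

\begin{thm}\label{thm:track}
Let $\vartheta\in\mathcal B$ and suppose that Assumption \ref{ass:init} holds. There are $R,C,\gamma>0$, depending only on $\mathcal B,K_0,M$, with the following property. For $T\le e^{N/2}$, the event $\Omega_T=\{\sup_{t\le T}|\bar X_t|<R\}$ satisfies $\PP(\Omega_T^c)\le C/N$, and
$$\E\big[\|\mu^N_t-\nu_t^{\vartheta,\bar X}\|_*^2\,{\bf 1}_{\Omega_T}\big]\le C\big(N^{-1}+e^{-2\gamma t}\big),\qquad 0\le t\le T.$$
\end{thm}

\subsubsection*{The voltage tail}
For $q>0$ define $\Lambda_t(q)=\log\E[e^{qX_t}]$, where $X$ solves \eqref{eq:driven}, and
$$\xi=(3Dq)^{1/3},\quad \Gamma=\frac{\xi^4}{4}+\frac{1-\lambda}{2}\xi^2,\quad \kappa=\frac{c^{6/5}}{b},\quad k_0=\frac{25\cdot6^{1/5}}{36},\quad \mathcal I_S=k_0\kappa\big(1-e^{-6bS/5}\big).$$

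\begin{thm}\label{thm:tail}
Let $\vartheta\in\mathcal B$, let $R>0$ and let $m$ be an input.
\begin{enumerate}
\item[(i)] If the law of $Z_0$ has compact support and $t>0$ is fixed, then
$$D\Lambda_t(q)=\Gamma+\big(\mathcal I_t+o(1)\big)\xi^{6/5}\qquad\text{as }q\to\infty.$$
\item[(ii)] If $Z_0=(0,0)$, then as $q\to\infty$, uniformly in $\vartheta\in\mathcal B$, in $m$ and in $t\ge q$,
$$\partial_D\Lambda_t(q)\sim\frac{\xi^4}{12D^2},\qquad \partial_\lambda\Lambda_t(q)\sim-\frac{\xi^2}{2D},\qquad \nabla_{a,b,c}\Lambda_t(q)=\frac{k_0\xi^{6/5}}{D}\big(\nabla_{a,b,c}\kappa+o(1)\big).$$
The derivatives are taken at fixed $q$ and $m$.
\end{enumerate}
\end{thm}

\subsubsection*{Lipschitz stability}

\begin{thm}\label{thm:stab}
For every $R>0$ there are integers $J,n$ and numbers $\tau,T_0,C>0$, depending only on $\mathcal B$ and $R$, with the following property. For all $T\ge T_0$, all inputs $m$ and all $\vartheta,\tilde\vartheta\in\Theta$,
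$$|\vartheta-\tilde\vartheta|\le C\max_{1\le j\le J}\ \max_{0\le l\le n}\big|\nu^{\vartheta,m}_{t_l}(x^j)-\nu_{t_l}^{\tilde\vartheta,m}(x^j)\big|,\qquad t_l=T-l\tau .$$
\end{thm}

\subsection{Statistical results}

\subsubsection*{Estimation in an arbitrary regime}
Take $R$ from Theorem \ref{thm:track}, and then $J,n,\tau,T_0$ from Theorem \ref{thm:stab}. The data are a continuous record $\widehat X$ of the mean potential on $[0,T]$ and records $\widehat M_{j,l}$ of the voltage moments. We allow an arbitrary measurement error
$$\epsilon=\sup_{t\le T}|\widehat X_t-\bar X_t|+\max_{j,l}\big|\widehat M_{j,l}-\mu^N_{t_l}(x^j)\big|,$$
so that $\epsilon=0$ for exact data. Let $\widehat m$ be the projection of $\widehat X$ onto $[-R,R]$, and choose measurably
$$\widehat\vartheta\in\operatorname*{argmin}_{\vartheta'\in\Theta}\ \max_{j,l}\big|\widehat M_{j,l}-\nu_{t_l}^{\vartheta',\widehat m}(x^j)\big|.$$
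Evaluating the criterion only requires solving a linear Fokker--Planck equation in the plane.

\begin{thm}\label{thm:est}
Suppose that Assumptions \ref{ass:par} and \ref{ass:init} hold and that $T_0\le T\le e^{N/2}$. Then
$$\E\Big[|\widehat\vartheta-\vartheta|^2+\min\big(1,\|\nu_T^{\widehat\vartheta,\widehat m}-\mu_T^N\|_*^2\big)\Big]\le C\big(N^{-1}+e^{-2\gamma T}+\E[\epsilon^2]\big),$$
where $C,\gamma>0$ depend only on $\mathcal B,K_0,M$. If $\Theta$ has nonempty interior, every estimator based on the complete paths $(Z^i_t)_{i\le N,\,t\le T}$ has maximal quadratic risk over $\Theta$ at least $(CNT)^{-1}$.
\end{thm}

The second term on the left shows that the joint empirical law, hidden coordinate included, is recovered at the same rate.

\subsubsection*{One snapshot at equilibrium}

\begin{thm}\label{thm:eq}
There are $J,C$, depending only on $\mathcal B$ and $K_0$, such that any equilibria $\mu,\tilde\mu$ with parameters $\vartheta,\tilde\vartheta\in\Theta$ satisfy
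$$|\vartheta-\tilde\vartheta|+\|\mu-\tilde\mu\|_*\le C\max_{1\le j\le J}|\mu(x^j)-\tilde\mu(x^j)|.$$
Consequently, from $N$ independent draws of the voltage under $\mu$, one can estimate $\vartheta$ with quadratic risk at most $C/N$.
\end{thm}

The equilibrium is not assumed to be unique or stable.

\subsubsection*{Identifiability on a fixed horizon}

\begin{thm}\label{thm:fixed}
Consider two mean-field solutions on $[0,T]$ with compactly supported initial laws. Their parameters are arbitrary, subject to $b,c,D>0$. If their voltage marginals agree at two distinct positive times, they have the same $(b,c,\lambda,D)$. If their voltage marginals agree on $[0,T]$, they have the same $\vartheta$ and the same initial law.
\end{thm}

\section{Proofs}

\subsection{Preparation for the proofs}

Constants $C$ may change from line to line. They depend on $\mathcal B$ and $R$, and on $K_0,M$ when these are in force. Subscripts indicate any further dependence. No constant depends on the input or on time.

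\begin{lemma}\label{lem:lyap}
Let $W_K=e^{x^4/(20D)}V_K$. For every $K>0$ we have $L_tV_K\le C_K-V_K$ and
\begin{equation}\label{eq:lyap}
P_{s,t}V_K\le e^{-(t-s)}V_K+C_K,\qquad \E\Big[\exp\Big(\frac K3\int_s^{s+1}X_r^4\,dr\Big)\,\Big|\,Z_s=z\Big]\le C_KV_K(z).
\end{equation}
For all large enough $K$ we also have $P_{s,s+1}W_K\le C_KV_K$.
\end{lemma}

\begin{proof}
By Young's inequality,
$$L_tV_K/V_K=2Kx(p-y+u_t)+2Kyg+2KD+4K^2Dx^2\le C_K-\tfrac13Kx^4-Kby^2.$$
This gives the first claim, and \eqref{eq:lyap} follows from It\^o's formula and Fatou's lemma. Next let $\theta_r=\frac35(r-s)^3$ and $\Psi_r=\theta_rx^4/(12D)+K|z|^2$ for $r\in[s,s+1]$. Then
$$e^{-\Psi}(\partial_r+L_r)e^{\Psi}\le\frac{\theta'x^4}{12D}-\frac{\theta(1-\theta)x^6}{9D}+C\theta|x|^3|y|+C_K\theta x^4+C_K-Kby^2.$$
Here $1-\theta\ge2/5$ and $\theta'^3/\theta^2$ is constant. For large $K$, Young's inequality therefore bounds the right-hand side by a constant. Since $e^{\Psi_s}=V_K$ and $e^{\Psi_{s+1}}=W_K$, the last claim follows.
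\end{proof}

For a constant input, exponential ergodicity is known, see Le\'on and Samson \cite{LS}. We need it uniformly in the input and with derivatives. The proof combines coupling by change of measure, as in Guillin and Wang \cite{GW}, with the argument of Hairer and Mattingly \cite{HM}.

\begin{lemma}\label{lem:forget}
For $K>0$ there is $\gamma=\gamma_K>0$ such that, for all $k\ge0$ and $0\le s\le t$,
$$\|P_{s,t}\phi-\nu_t(\phi)\|_{k,2K}\le C_{k,K}\,e^{-\gamma(t-s)}\|\phi\|_{k,K}.$$
If $t-s\ge1$, the norm on the right may be replaced by $\|\phi\|_{0,K}$.
\end{lemma}

\begin{proof}
For $v\in\R^2$, let $\eta$ be the cubic polynomial with $\eta_s=v_2$, $\eta'_s=cv_1-bv_2$ and $\eta_{s+1}=\eta'_{s+1}=0$. Put $\zeta=(\eta'+b\eta)/c$. The path $(\zeta,\eta)$ is linear in $v$, goes from $v$ to $0$, and satisfies $\eta'=c\zeta-b\eta$. Set
$$\beta^v=\frac{p(X+\zeta)-p(X)-\eta-\zeta'}{\sqrt{2D}},\qquad \mathcal E^v_t=\exp\Big(\int_s^t\beta^v\,dB-\frac12\int_s^t(\beta^v)^2dr\Big).$$
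We have $|\beta^v|\le C|v|(1+|v|^2+X^2)$, so Novikov's condition holds by \eqref{eq:lyap}. The process $Z+(\zeta,\eta)$ solves \eqref{eq:driven} with noise $B-\int\beta^v$. Hence, for $Z_s=z$ and $t\le s+1$,
\begin{equation}\label{eq:shift}
P_{s,t}\phi(z+v)=\E\big[\phi\big(Z_t+(\zeta_t,\eta_t)\big)\mathcal E_t^v\big].
\end{equation}
The map $v\mapsto\mathcal E^v_t$ is entire. For complex $v$ in a ball whose radius depends on $K$, the Cauchy--Schwarz inequality and \eqref{eq:lyap} give
$$\E|\mathcal E^v_t|^2\le\Big(\E\exp\Big(10\int_s^t|\beta^v|^2dr\Big)\Big)^{1/2}\le C_KV_K(z).$$
Differentiating \eqref{eq:shift} at $v=0$ and using Cauchy's estimates, we obtain
\begin{equation}\label{eq:smooth}
\|P_{s,t}\phi\|_{k,2K}\le C_{k,K}\|\phi\|_{k,K}\quad(t\le s+1),\qquad \|P_{s,s+1}\phi\|_{k,2K}\le C_{k,K}\|\phi\|_{0,K}.
\end{equation}

Let $C_K$ now be the constant in the first bound of \eqref{eq:lyap}. If $z$ and $z'=z+v$ lie in $\{V_K\le8C_K\}$, then $\E\min(1,\mathcal E^v_{s+1})\ge\exp(-\E|\log\mathcal E^v_{s+1}|)\ge\varepsilon$ for some $\varepsilon=\varepsilon_K>0$. By \eqref{eq:shift}, the laws $P_{s,s+1}(z,\cdot)$ and $P_{s,s+1}(z',\cdot)$ can then be coupled so as to coincide with probability at least $\varepsilon$. Consider the metric
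$${\bf 1}_{z\ne z'}\big(2+\Sigma(z,z')\big),\qquad \Sigma(z,z')=\frac{\varepsilon}{2C_K}\big(V_K(z)+V_K(z')\big).$$
After one unit of time, the expected distance is at most $2-\varepsilon+e^{-1}\Sigma$ when both points lie in the above set. Otherwise $\Sigma\ge4\varepsilon$, and the expected distance is at most $2+(e^{-1}+\frac14)\Sigma$. Thus every $P_{s,s+1}$ contracts the associated Lipschitz seminorm by a fixed factor, and
$$|P_{s,t}\phi(z)-P_{s,t}\phi(z')|\le C_Ke^{-\gamma(t-s)}\|\phi\|_{0,K}\big(V_K(z)+V_K(z')\big).$$
Integrate in $z'$ against $\nu_s$ to bound $\|P_{s,t}\phi-\nu_t(\phi)\|_{0,K}$. For $t-s\ge1$, conclude by applying the second bound of \eqref{eq:smooth} to $P_{s+1,t}\phi-\nu_t(\phi)$. For $t-s\le1$, use the first.
\end{proof}

In particular $P_{s,t}$ preserves $\mathcal T$. For $\phi\in\mathcal T$, It\^o's formula gives $P_{s,t}\phi-P_{s',t}\phi=\int_s^{s'}P_{s,r}L_rP_{s',t}\phi\,dr$. Hence $s\mapsto P_{s,t}\phi$ is $C^1$ in each of the norms, and $(\partial_s+L_s)P_{s,t}\phi=0$.

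\begin{lemma}\label{lem:lip}
For $\phi\in\mathcal T$ and $K>0$,
$$\big|\nu_t^{\tilde\vartheta,\tilde m}(\phi)-\nu_t^{\vartheta,m}(\phi)\big|\le C_K\|\phi\|_{2,K}\Big(|\tilde\vartheta-\vartheta|+\sup_{s\le t}|\tilde m_s-m_s|\Big).$$
Moreover $\nu_t(\phi)$ is differentiable in $\vartheta$, with $\partial_\vartheta\nu_t(\phi)=\int_0^t\nu_s\big((\partial_\vartheta L_s)P_{s,t}\phi\big)ds$.
\end{lemma}

\begin{proof}
The backward equation gives $\tilde\nu_t(\phi)-\nu_t(\phi)=\int_0^t\tilde\nu_s((\tilde L_s-L_s)P_{s,t}\phi)\,ds$. Lemmas \ref{lem:lyap} and \ref{lem:forget} yield the inequality. The formula for the derivative follows, because $L_s$ is affine in $\vartheta$ and $\tilde\nu_s\to\nu_s$ on $\mathcal T$ as $\tilde\vartheta\to\vartheta$ with $\tilde m=m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:track}}

\noindent\emph{Step 1)} There is $C_1$, depending only on $\mathcal B$, such that every probability $\mu$ with finite fourth moment satisfies
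\begin{equation}\label{eq:energy}
\mu\big(2x(p-y)+2yg+4Dx^2\big)+2\lambda\mu(x)^2+2D\le C_1-C_1^{-1}\mu(|z|^2).
\end{equation}
Let $U_t=\mu^N_t(|z|^2)$. By It\^o's formula and \eqref{eq:energy}, the drift of $e^{NU_t}$ is at most
$$Ne^{NU_t}(C_1-U_t/C_1)\le NC_1e^{NC_1^2}.$$
Jensen's inequality gives $U_0\le(\log M)/(8K_0)$. Choose $R^2=1+\max(C_1^2,(\log M)/(8K_0))$, and let $\mathsf T$ be the first time at which $|\bar X|\ge R$. Since $\bar X^2\le U$, optional stopping gives $\PP(\mathsf T\le T)\le(1+C_1NT)e^{-N}\le C/N$.\\

\noindent\emph{Step 2)} The operators $P_{s,t}$ associated with the input $\bar X$ depend on the noise after time $s$. To deal with this we realise the noise as a Hilbert-valued martingale, in the spirit of \cite{FM}, and then argue path by path. Let $\mathsf g\in L^2(\R^2)$ be the Green function of $1-\partial_x^2-\partial_y^2$, and put
$$G_t=\frac{\sqrt{2D}}N\sum_{i=1}^N\int_0^{t\wedge\mathsf T}V_{4K_0}(Z^i_r)\,\mathsf g(\cdot-Z^i_r)\,dB^i_r,\qquad \mathcal A\phi=(1-\partial_x^2-\partial_y^2)\frac{\partial_x\phi}{V_{4K_0}}.$$
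Then $\|\mathcal A\phi\|_{L^2}\le C\|\phi\|_{3,3K_0}$. Up to time $\mathsf T$ each neuron has an adapted input bounded by $R$. The first claim of Lemma \ref{lem:lyap} therefore gives $\E[V_{8K_0}(Z_r^i){\bf 1}_{r<\mathsf T}]\le V_{8K_0}(Z^i_0)+C$, and It\^o's isometry yields
\begin{equation}\label{eq:G}
\E\|G_t-G_s\|_{L^2}^2\le C(t-s)/N.
\end{equation}
For $\phi\in\mathcal T$ and $s\le\mathsf T$, It\^o's formula reads
$$\mu_s^N(\phi)=\mu_0^N(\phi)+\int_0^s\mu^N_r(L_r\phi)\,dr+\langle G_s,\mathcal A\phi\rangle.$$
Almost surely this holds for all $\phi\in\mathcal T$ at once, because $\mathcal T$ is separable for $\|\cdot\|_{3,3K_0}$.\\

\noindent\emph{Step 3)} Fix a path in $\Omega_T$ and set $\phi_s=P_{s,t}\phi-\nu_t(\phi)$, with input $\bar X$. By Step 2) and the backward equation, the function $s\mapsto\mu_s^N(\phi_s)+\langle G_t-G_s,\mathcal A\phi_s\rangle$ is differentiable, with derivative $-\langle G_t-G_s,\mathcal AL_s\phi_s\rangle$. Therefore
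$$\mu^N_t(\phi)-\nu_t(\phi)=\mu^N_0(\phi_0)+\langle G_t,\mathcal A\phi_0\rangle-\int_0^t\langle G_t-G_s,\mathcal AL_s\phi_s\rangle\,ds.$$
Since $\|L_s\phi_s\|_{3,3K_0}\le C\|\phi_s\|_{5,2K_0}$, Lemma \ref{lem:forget} gives
$$\|\mu^N_t-\nu_t\|_*\le Ce^{-\gamma t}\big(1+\|G_t\|_{L^2}\big)+C\int_0^te^{-\gamma(t-s)}\|G_t-G_s\|_{L^2}\,ds.$$
Minkowski's inequality and \eqref{eq:G} complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:tail}}

We use the following standard consequence of Girsanov's theorem \cite{Fl,Fo,BD}. Add a control $w$, with $\E\int_s^tw^2dr<\infty$, to the drift of $X$ on $[s,t]$, keeping the law of $Z_s$. If $X^w$ is the resulting voltage, then
\begin{equation}\label{eq:control}
D\log\E[e^{qX_t}]\ge\E\Big[\tfrac13\xi^3X_t^w-\tfrac14\int_s^tw_r^2\,dr\Big].
\end{equation}
For a deterministic starting point, equality holds for the feedback $w_r=2D\,\partial_x\log P_{r,t}e^{qx}$. The controlled law is then the original law tilted by $e^{qX_t}$, and its relative entropy up to time $r$ is $(4D)^{-1}\E\int_s^rw^2$. The tilting density is square integrable, so $Z$ has moments of all orders under the tilted law. The stochastic integrals below are therefore centred.

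Let $\Pi(x)=(1-\lambda)x^2/2-x^4/12$, so that $\Pi'=p$ and $\Gamma=\xi^4/3+\Pi(\xi)$. For $r\ge0$ let
$$F_r(f)=-ce^{-br}f-f^6/36,\qquad f^*(r)=-(6ce^{-br})^{1/5}.$$
The point $f^*(r)$ maximises $F_r$. By direct integration and the uniform convexity of $f^6$,
\begin{equation}\label{eq:F}
\int_0^SF_r(f^*(r))\,dr=\mathcal I_S,\qquad F_r(f)\le F_r(f^*(r))-C^{-1}\big(f-f^*(r)\big)^6.
\end{equation}

\noindent\emph{Step 1) Lower bound.} Fix $S>0$ and suppose that $\E|Z_{t-S}|^6$ is bounded by a given constant. We claim that, uniformly in $\vartheta$, $m$ and $t\ge S$,
\begin{equation}\label{eq:lower}
D\Lambda_t(q)\ge\Gamma+\big(\mathcal I_S-o(1)\big)\xi^{6/5}.
\end{equation}
Fix a small $\delta>0$. Let $f$ be $f^*$ multiplied by a smooth cutoff that is supported in $(\delta,S-\delta)$ and equals one on $[2\delta,S-2\delta]$. Let $\varphi$ be a smooth cutoff that equals one near $0$ and vanishes on $[\delta,\infty)$. Define the deterministic paths
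$$\chi_{t-r}=\xi^{1/5}f(r)+\varphi(r)\big(\xi^{-2}+\tfrac23r\big)^{-1/2},\qquad \eta_s=c\int_{t-S}^se^{-b(s-r)}\chi_r\,dr.$$
Thus $\chi$ first stays negative, and then rises to $\chi_t=\xi$ along $\chi'=\chi^3/3$. In this step, integrals are over $[t-S,t]$ and implied constants may depend on $\delta$ and $S$. We have
$$\sup|\eta|=O(\xi^{1/5}),\quad \int\chi^2=O(\xi^{2/5}),\quad \int(|\chi|^3+|\chi'|)=O(\xi),\quad\int\chi^4=O(\xi^2).$$

Use the control $w=\chi'-\xi(X-\chi)-p(X)+Y-u$. Then $\Xi=X-\chi$ solves $d\Xi=-\xi\,\Xi\,ds+\sqrt{2D}\,dB$. Write $w=\bar w+\tilde w$, where
$$\bar w=\chi'-p(\chi)+\eta,\qquad \tilde w=Y-\eta-u-\xi\,\Xi-p(\chi+\Xi)+p(\chi).$$
The process $Y-\eta$ is bounded in $L^2$, and $\Xi$ is bounded in $L^6$. On $[t-S,t-S+\delta]$ we have $\chi=\bar w=0$, and the integral of $\E\tilde w^2$ is $O(\xi)$. After that time, $\E\,\Xi=O(e^{-\delta\xi})$ and $\E\,\Xi^{2k}=O(\xi^{-k})$ for $k\le3$. Hence $\E\tilde w=O(1)$ and $\E\tilde w^2=O(\xi+\chi^4/\xi)$ there. Since $\int|\bar w|=O(\xi)$, we get $\E\int w^2=\int\bar w^2+O(\xi)$.

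Next, $\frac14\bar w^2=\frac14(\chi'+p(\chi)-\eta)^2-\chi'(p(\chi)-\eta)$. In the first square, the cubic terms cancel during the final rise. Integrating the second term by parts gives
$$\frac14\int\bar w^2=\xi^{6/5}\int_0^S\frac{f^6}{36}\,dr-\Pi(\xi)+\xi\eta_t+O(\xi)=-\Pi(\xi)-\xi^{6/5}\int_0^SF_r(f(r))\,dr+O(\xi).$$
As $\E X_t^w=\xi+O(e^{-\delta\xi})$, the bound \eqref{eq:lower} follows from \eqref{eq:control} on letting $q\to\infty$ and then $\delta\to0$.\\

\noindent\emph{Step 2) Upper bound with a remainder.} Let $\delta\le\delta_0$, where $\delta_0$ is a small constant. Let $2\delta\le S\le\xi$ and $s_0=t-S\ge0$, and take $\xi$ large in terms of $\delta$. On $[s_0,t]$ define
$$\theta_s=1-\tfrac12\min\big\{1,\delta^{-3/2}(t-s+\xi^{-2})^{3/2}\big\},\qquad\omega=\theta(1-\theta).$$
The function $\theta$ is nondecreasing and equals $1/2$ for $s\le t-\delta$. Direct integration gives
\begin{equation}\label{eq:theta}
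\omega\ge\tfrac14\xi^{-3},\quad 1-\theta_t\le C_\delta\xi^{-3},\quad\int_{s_0}^t\Big(\frac1\omega+\frac{\theta'^3}{\omega^2}\Big)ds\le C_\delta\xi,\quad\int_{t-\delta}^t\omega^{-1/5}ds\le C\delta.
\end{equation}
From now on $w$ is the optimal feedback, and $\E_\Q^z$ is the expectation under the tilted law given $Z_{s_0}=z$. Put
$$A=p(X)-Y,\qquad\psi(z)=xy-\Pi(x),\qquad\Upsilon=X_t-\xi.$$
Note that $\partial_x\psi(Z)=-A$. Apply It\^o's formula to $\theta_s\psi(Z_s)$ and complete the square in $w$. The equality case of \eqref{eq:control} becomes
\begin{equation}\label{eq:calib}
D\log P_{s_0,t}e^{qx}(z)=\tfrac12\psi(z)+\E^z_\Q\Big[\mathsf F+\int_{s_0}^t\big(\mathsf H_s-\tfrac14(w+2\theta A)^2\big)ds\Big],
\end{equation}
where
$$\mathsf F=\tfrac13\xi^3X_t-\theta_t\psi(Z_t),\qquad\mathsf H=\theta'\psi(Z)-\omega A^2-\theta Au+\theta\big(Xg(Z)-Dp'(X)\big).$$

We bound these terms path by path. First,
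$$\tfrac13\xi^3X_t-\tfrac1{12}X_t^4=\tfrac14\xi^4-\tfrac1{12}\Upsilon^2(6\xi^2+4\xi\Upsilon+\Upsilon^2)\le\tfrac14\xi^4-\tfrac1{48}(\xi^2\Upsilon^2+\Upsilon^4).$$
Together with \eqref{eq:theta} and Young's inequality, this gives
\begin{align*}
\mathsf F&\le\Gamma-\xi Y_t-\tfrac1{100}(\xi^2\Upsilon^2+\Upsilon^4)+C_\delta\xi+CY_t^2,\\
\mathsf H&\le-\big(1-\tfrac\delta2\big)\tfrac19\omega X^6+C\theta'(1+X^4+Y^2)+C_\delta(\omega^{-1}+X^2+Y^2).
\end{align*}
The linear equation for $Y$ gives
$$\sup_{[s_0,t]}Y^2+\int_{s_0}^tY^2\le C\Big(y^2+\xi+\int_{s_0}^tX^2\Big),\qquad -Y_t\le e^{-bS}|y|+C-c\int_{s_0}^te^{-b(t-s)}X_s\,ds.$$
Since $\int\theta'\le1/2$, the first of these bounds disposes of all the terms in $Y^2$. The remaining powers of $X$ are absorbed by
$$C\theta'X^4+C_\delta X^2\le\tfrac\delta{18}\omega X^6+C'_\delta\big(\theta'^3\omega^{-2}+\omega^{-1}\big).$$
Writing $X_{t-r}=\xi^{1/5}f_r$ and using \eqref{eq:theta}, we arrive at
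\begin{multline*}
\mathsf F+\int_{s_0}^t\mathsf H_s\,ds\le\Gamma+\xi e^{-bS}|y|+C_\delta(\xi+y^2)-\tfrac1{100}(\xi^2\Upsilon^2+\Upsilon^4)\\
+\xi^{6/5}\int_0^S\Big(-ce^{-br}f_r-\frac{1-\delta}9\,\omega_{t-r}f_r^6\Big)dr.
\end{multline*}
For $r\ge\delta$ we have $\omega_{t-r}=1/4$. If $\delta_0$ is small, \eqref{eq:F} bounds the last integrand by
$$F_r(f^*(r))+C\delta f^*(r)^6-C^{-1}(f_r-f^*(r))^6.$$
For $r\le\delta$, it is at most $C\omega_{t-r}^{-1/5}-C^{-1}\omega_{t-r}(f_r-f^*(r))^6$. Inserting these bounds in \eqref{eq:calib} yields
\begin{equation}\label{eq:upper}
D\log P_{s_0,t}e^{qx}(z)\le\Gamma+(\mathcal I_S+C\delta)\xi^{6/5}+\tfrac12\psi(z)+\xi e^{-bS}|y|+C_\delta(\xi+y^2)-C^{-1}\E_\Q^z[\mathcal D_\delta],
\end{equation}
where
$$\mathcal D_\delta=\xi^2\Upsilon^2+\Upsilon^4+\int_{s_0}^t\Big((w+2\theta A)^2+\omega\big(X_s-\xi^{1/5}f^*(t-s)\big)^6\Big)ds.$$
Taking $S=t$ in \eqref{eq:lower} and \eqref{eq:upper} proves (i).\\

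\noindent\emph{Step 3) The tilted path.} From here on $Z_0=(0,0)$, $t\ge q$ and $S=\xi$. All estimates are uniform in $\vartheta,m,t$. Let $h_s=e^{-\Lambda_t(q)}P_{s,t}e^{qx}$. The tilted law $\Q$ has density $h_s(Z_s)$ up to time $s$, and $w_s=2D\,\partial_x\log h_s(Z_s)$. Put
$$H=\E_\Q[\log h_{s_0}(Z_{s_0})]=\frac1{4D}\E_\Q\int_0^{s_0}w^2ds.$$
The bound \eqref{eq:lower} holds for every fixed horizon, so $D\Lambda_t(q)\ge\Gamma+(k_0\kappa-o(1))\xi^{6/5}$. Subtract this from \eqref{eq:upper}, and note that $\frac1{24}<\frac9{10}\cdot\frac1{20}$. For some large $K=K(\delta)$ and all large $\xi$ we obtain
\begin{equation}\label{eq:h}
\log h_{s_0}(z)\le C\delta\xi^{6/5}+\tfrac9{10}\log W_K(z)-C^{-1}\E_\Q^z[\mathcal D_\delta].
\end{equation}
With $\delta=\delta_0$ and $K_1=K(\delta_0)$, Lemma \ref{lem:lyap} gives
\begin{equation}\label{eq:hsup}
\|h_{s_0-1}\|_{0,K_1}\le\exp(C\xi^{6/5}).
\end{equation}
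The entropy inequality and the same lemma give $\E_\Q\log W_K(Z_{s_0})\le H+\log\nu_{s_0}(W_K)\le H+C_\delta$. Integrating \eqref{eq:h} under $\Q$ therefore gives
$$H+\E_\Q[\mathcal D_\delta]\le C\delta\xi^{6/5}\qquad\text{for all large }\xi.$$
Since $\delta$ is arbitrary, H\"older's inequality and the last bound of \eqref{eq:theta} imply
\begin{equation}\label{eq:profile}
H=o(\xi^{6/5}),\qquad\E_\Q\int_{s_0}^te^{-b(t-s)/2}\big|X_s-\xi^{1/5}f^*(t-s)\big|\,ds=o(\xi^{1/5}).
\end{equation}
Now fix $\delta=\delta_0$. Then $\E_\Q[\xi^2\Upsilon^2+\Upsilon^4+\int_{s_0}^t\omega X^6]=O(\xi^{6/5})$. By H\"older's inequality and \eqref{eq:theta},
\begin{equation}\label{eq:near}
\E_\Q\int_{s_0}^tX^2=O(\xi^{16/15}),\qquad\E_\Q\int_{s_0}^t|X|^3=O(\xi^{11/10}),\qquad\E_\Q\int_{s_0}^tX^6=O(\xi^{21/5}).
\end{equation}

We also need bounds before time $s_0$. For a large constant $K_2$, the drift of $X^4+K_2Y^2$ under $\Q$ is at most $C-C^{-1}(X^6+Y^2)+Cw^2$. Hence, for $s\le s_0$,
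\begin{equation}\label{eq:past}
\E_\Q[X_s^4+Y_s^2]\le C(1+H),\qquad\E_\Q\int_s^{s_0}(X^6+Y^2)\le C(1+H+s_0-s).
\end{equation}
With \eqref{eq:near}, this gives $\E_\Q\int_{s_0}^tY^2=o(\xi^{6/5})$. Finally, let
$$\rho=w+2A+2u=(w+2\theta A)+2(1-\theta)A+2u.$$
Since $(1-\theta)^2\le\omega$, the bounds obtained so far yield
\begin{equation}\label{eq:rho}
\E_\Q\int_{s_0}^t\rho^2=O(\xi^{6/5}),\qquad\E_\Q\int_{s_0}^t|w|\le\E_\Q\int_{s_0}^t\big(|\rho|+2|A|+2|u|\big)=O(\xi^{11/10}).
\end{equation}

\noindent\emph{Step 4) Formulas for the derivatives.} Write $\Lambda=\Lambda_t(q)$. For an adapted process $\beta$, let
$$\mathcal S(\beta)=\int_0^t\E\big[\beta_s\,\partial_xh_s(Z_s)\big]ds=\frac1{2D}\E_\Q\int_0^t\beta_sw_s\,ds.$$
Let $\partial$ be one of $\partial_a,\partial_b,\partial_c$, and put $\dot Y_s=\int_0^se^{-b(s-r)}(\partial g)(Z_r)\,dr$. We claim that
\begin{equation}\label{eq:deriv}
\partial_\lambda\Lambda=\mathcal S(m-X),\qquad\partial\Lambda=-\mathcal S(\dot Y),\qquad 2D\,\partial_D\Lambda=q\,\E_\Q[X_t]-\mathcal S\big(\tfrac23X^3+u\big)-a\,\partial_a\Lambda.
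\end{equation}
By Lemma \ref{lem:lip}, $\partial_\vartheta\Lambda=\int_0^t\nu_s((\partial_\vartheta L_s)h_s)\,ds$, which gives the first formula.

Differentiating the backward equation gives $(\partial_s+L_s)\partial_yh=\partial_xh+b\,\partial_yh$. The process $\dot Y_s\,\partial_yh_s(Z_s)$ thus has drift $(\partial g)\partial_yh+\dot Y\partial_xh$. It vanishes at $s=0$ and at $s=t$, which proves the second formula.

For the third, we compute
$$(\partial_s+L_s)(x\partial_xh+y\partial_yh)=2D\,\partial_x^2h+\big(\tfrac23x^3+u\big)\partial_xh+a\,\partial_yh.$$
Apply It\^o's formula between $0$ and $t$, and use $Z_0=(0,0)$.\\

\noindent\emph{Step 5) The past is negligible.} Let $\beta$ be one of $m$, $X$, $X^3$, $\dot Y$. Under the untilted law, $\beta_s$ is bounded in $L^2$ uniformly in $s$. Set $s_1=s_0-C_*\xi^{6/5}$, which is positive for large $q$. By \eqref{eq:hsup} and Lemma \ref{lem:forget},
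$$|\partial_xh_s|\le\exp\big(C\xi^{6/5}-\gamma(s_0-s)\big)V_{2K_1},\qquad s\le s_1.$$
For a large constant $C_*$, the interval $[0,s_1]$ therefore contributes $O(1)$ to $\mathcal S(\beta)$.

By \eqref{eq:past}, $\sup_{s\le s_0}\E_\Q[\dot Y_s^2]\le C(1+H)$ and $\E_\Q\int_{s_1}^{s_0}\beta^2=O(\xi^{6/5})$. By the Cauchy--Schwarz inequality, the interval $[s_1,s_0]$ contributes $O(\xi^{3/5}H^{1/2})=o(\xi^{6/5})$.\\

\noindent\emph{Step 6) Conclusion.} By \eqref{eq:rho}, $\mathcal S(m)=o(\xi^{6/5})$. Under $\Q$ the drift of $X$ is $A+u+w$, and $w=2(A+u+w)-\rho$. For the other three choices of $\beta$ we thus have
\begin{equation}\label{eq:S}
\mathcal S(\beta)=\frac1D\E_\Q\int_{s_0}^t\beta\,dX+O\Big(\xi^{3/5}\Big(\E_\Q\int_{s_0}^t\beta^2\Big)^{1/2}\Big)+o(\xi^{6/5}).
\end{equation}
Apply It\^o's formula to $X^2$ and $X^4$. With \eqref{eq:near}, \eqref{eq:past} and the bound on $\Upsilon$, we get
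$$\mathcal S(X)\sim\frac{\xi^2}{2D},\qquad\mathcal S(X^3)\sim\frac{\xi^4}{4D},\qquad q\,\E_\Q[X_t]\sim\frac{\xi^4}{3D}.$$
By \eqref{eq:deriv}, these prove the assertions on $\partial_\lambda\Lambda$ and $\partial_D\Lambda$.

The linear equation for $\dot Y$ gives $\E_\Q[\dot Y_t^2+\int_{s_0}^t\dot Y^2]=o(\xi^{6/5})$. Moreover,
$$\int_{s_0}^t\dot Y\,dX=(\xi+\Upsilon)\dot Y_t-X_{s_0}\dot Y_{s_0}-\int_{s_0}^tX\big(\partial g-b\dot Y\big)ds.$$
Hence \eqref{eq:S} gives $\mathcal S(\dot Y)=D^{-1}\xi\,\E_\Q[\dot Y_t]+o(\xi^{6/5})$. Solving the equation for $Y$, we find
$$\dot Y_t=\int_0^t\partial(ce^{-br})\,X_{t-r}\,dr+O(1).$$
The range $r>\xi$ is negligible by \eqref{eq:past}. Then \eqref{eq:profile} and an explicit integration give
$$\xi^{-1/5}\,\E_\Q[\dot Y_t]=\int_0^\infty\partial(ce^{-br})f^*(r)\,dr+o(1)=-k_0\,\partial\kappa+o(1).$$
Together with \eqref{eq:deriv}, this proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:stab}}

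We write $\Delta$ for the difference of a quantity between $\vartheta$ and $\tilde\vartheta$, at the same input. Let
$$\mathsf d=|\Delta\vartheta|,\qquad\mathsf e=\max_{j\le J}\ \sup_{T-\ell\le t\le T}|\Delta\nu_t(x^j)|,\qquad J\ge6,\quad\ell\ge1,\quad T\ge\ell+1.$$
Call a quantity $\mathsf x$ \emph{controlled} if for every $\varepsilon>0$ there are $J,\ell,T_0,C$ such that $|\mathsf x|\le C\mathsf e+\varepsilon\mathsf d$, for all $T\ge T_0$, all inputs and all $\vartheta,\tilde\vartheta\in\Theta$. Since $\mathsf e$ increases with $J$ and $\ell$, the definition is unchanged if we allow, on the right-hand side, $\varepsilon$-dependent multiples of quantities already known to be controlled. We show that $\mathsf d$ is controlled.\\

\noindent\emph{Step 1) The tail controls $D$, $\lambda$ and $\kappa$.} Fix $q$. Jensen's inequality gives $\nu_T(e^{qx})\ge e^{-Cq}$, so $|\Delta\Lambda_T(q)|\le C_q|\Delta\nu_T(e^{qx})|$. The Taylor polynomials of $e^{qx}$ converge to it in $\|\cdot\|_{2,1}$. Applying Lemma \ref{lem:lip} to the Taylor remainder shows that $\Delta\Lambda_T(q)$ is controlled.

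Move from one parameter to the other inside $\mathcal B$, changing first $D$, then $\lambda$, then $(a,b,c)$. For large $q$ and $T\ge q$, Theorem \ref{thm:tail}(ii) gives
$$\Delta\Lambda_T(q)=k_1q^{4/3}\Delta D-k_2q^{2/3}\Delta\lambda+k_3q^{2/5}\big(\Delta\kappa+o(1)\,\mathsf d\big),\qquad k_1,k_2,k_3\in[C^{-1},C].$$
It follows that
\begin{align*}
|\Delta D|&\le C_q|\Delta\Lambda_T(q)|+Cq^{-2/3}\mathsf d,\\
|\Delta\lambda|&\le C_q\big(|\Delta\Lambda_T(q)|+|\Delta D|\big)+Cq^{-4/15}\mathsf d,\\
|\Delta\kappa|&\le C_q\big(|\Delta\Lambda_T(q)|+|\Delta D|+|\Delta\lambda|\big)+o(1)\,\mathsf d.
\end{align*}
In each line $q$ is arbitrarily large. Hence $\Delta D$, then $\Delta\lambda$, then $\Delta\kappa$ are controlled.\\

\noindent\emph{Step 2) A second relation between $b$ and $c$.} Let $M_j(t)=\E[X_t^j]$. It\^o's formula gives, for $k\ge1$,
\begin{equation}\label{eq:elim}
\begin{aligned}
\E Y&=\E\,p(X)+\lambda m-M_1',\\
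\Cov(X^k,Y)&=\Cov(X^k,p(X))+DkM_{k-1}-\frac{M_{k+1}'}{k+1}+M_kM_1'.
\end{aligned}
\end{equation}
Denote by $\langle\cdot\rangle$ the time average over $[T-\ell,T]$, and put
$$\mathsf v=\langle\Var X\rangle,\qquad\mathsf k=\langle\Cov(X,Y)\rangle,\qquad\mathsf p=\langle\Cov(p(X),Y)\rangle.$$
Each moment and its time derivative are bounded, by Lemma \ref{lem:lyap}. Use \eqref{eq:elim} with $k=1,3$, and integrate by parts the term that contains $\Delta M_1'$. With $C$ independent of $\ell$ and $J$, we obtain
\begin{equation}\label{eq:obs}
|\Delta\langle\E Y\rangle|+|\Delta\mathsf v|+|\Delta\mathsf k|+|\Delta\mathsf p|\le C\big(\mathsf e+|\Delta D|+|\Delta\lambda|\big).
\end{equation}
It\^o's formula also gives
\begin{equation}\label{eq:cov}
\begin{aligned}
\Cov(X,Y)'&=\Cov(p(X),Y)-\Var Y+c\Var X-b\Cov(X,Y),\\
(\Var Y)'&=2c\Cov(X,Y)-2b\Var Y.
\end{aligned}
\end{equation}
Eliminating $\Var Y$ and averaging, we find
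$$\mathsf p+c\,\mathsf v-\Big(b+\frac cb\Big)\mathsf k=\frac1\ell\Big[\Cov(X,Y)-\frac{\Var Y}{2b}\Big]_{T-\ell}^T.$$
By Lemma \ref{lem:lip}, the right-hand sides for $\vartheta$ and $\tilde\vartheta$ differ by at most $C\mathsf d/\ell$.

By symmetry we may assume $\tilde b\le b$. With $\kappa,\mathsf v,\mathsf k$ computed at $\vartheta$, define
$$c(s)=(\kappa s)^{5/6},\qquad\Phi(s)=c(s)\,\mathsf v-\Big(s+\frac{c(s)}s\Big)\mathsf k,\qquad s\in[\tilde b,b].$$
We have $c(b)=c$ and $|c(\tilde b)-\tilde c|\le C|\Delta\kappa|$. Subtracting the two averaged identities and using \eqref{eq:obs} gives
\begin{equation}\label{eq:Phi}
|\Phi(b)-\Phi(\tilde b)|\le C\big(\mathsf e+|\Delta D|+|\Delta\lambda|+|\Delta\kappa|+\mathsf d/\ell\big).
\end{equation}

\noindent\emph{Step 3) The function $\Phi$ is uniformly increasing.} The process $cX-bY$ has diffusion coefficient $c\sqrt{2D}$ and a drift that is bounded in $L^2$. For $r\le1\le t$, the covariance of $cX_t-bY_t$ with $B_t-B_{t-r}$ is therefore $c\sqrt{2D}\,r+O(r^{3/2})$. Taking a small fixed $r$ shows that $\Var(cX_t-bY_t)\ge C^{-1}$.

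The second equation in \eqref{eq:cov} gives $c\,\mathsf k=b\langle\Var Y\rangle+O(1/\ell)$. For large $\ell$ it follows that
$$\mathsf k\ge-C/\ell,\qquad c\,(c\,\mathsf v-b\,\mathsf k)=\langle\Var(cX-bY)\rangle+O(1/\ell)\ge C^{-1}.$$
Now
$$s\,\Phi'(s)=\frac{5s}6\Big(\frac{c(s)}s\,\mathsf v-\mathsf k\Big)+\frac16\Big(\frac{c(s)}s-s\Big)\mathsf k.$$
For $s\le b$ we have $c(s)/s\ge c/b\ge b\ge s$. This is the only use of the condition $b^2\le c$. The first term is thus at least $C^{-1}$ and the second is at least $-C/\ell$. So $\Phi'\ge C^{-1}$ for all large $\ell$.

By \eqref{eq:Phi}, $\Delta b$ is controlled, and so is $\Delta c$, because $c=(\kappa b)^{5/6}$. Finally,
$$a=b\langle\E Y\rangle-c\langle M_1\rangle+\ell^{-1}\big[\E Y\big]_{T-\ell}^T.$$
By \eqref{eq:obs} and Lemma \ref{lem:lip}, $\Delta a$ is controlled too. We may therefore fix $J,\ell,T_0$ such that $\mathsf d\le C\mathsf e+\mathsf d/2$.\\

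\noindent\emph{Step 4) Finitely many times.} The derivative of $t\mapsto\Delta\nu_t(x^j)$ is $\Delta[\nu_t(L_tx^j)]$. For $j\le J$ it is bounded by $C_J\mathsf d$, by Lemma \ref{lem:lip}. With $\tau=\ell/n$ we get $\mathsf e\le\max_{j,l}|\Delta\nu_{t_l}(x^j)|+C_J\tau\mathsf d$. For large $n$ the last term can be absorbed. \qed

\subsection{Proof of Theorem \ref{thm:est}}

Theorem \ref{thm:stab}, applied with the input $\widehat m$, and the definition of $\widehat\vartheta$ give
$$|\widehat\vartheta-\vartheta|\le C\max_{j,l}\big|\widehat M_{j,l}-\nu_{t_l}^{\vartheta,\widehat m}(x^j)\big|.$$
On $\Omega_T$ we have $\sup_{t\le T}|\widehat m_t-\bar X_t|\le\epsilon$. On this event, Lemma \ref{lem:lip} yields
$$|\widehat\vartheta-\vartheta|+\|\nu_T^{\widehat\vartheta,\widehat m}-\mu^N_T\|_*\le C\Big(\epsilon+\sum_{l=0}^n\|\mu^N_{t_l}-\nu_{t_l}^{\vartheta,\bar X}\|_*\Big).$$
Outside $\Omega_T$ the loss is bounded. The upper bound now follows from Theorem \ref{thm:track}.

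For the lower bound, take two points of $\Theta$ that differ only in $\lambda$. By \eqref{eq:energy}, $\sup_t\E[\mu_t^N(|z|^2)]\le C$. By Girsanov's theorem, the relative entropy of the two laws of the network is
$$\frac{(\Delta\lambda)^2}{4D}\,\E\int_0^T\sum_{i=1}^N(X_t^i-\bar X_t)^2dt\le CNT(\Delta\lambda)^2.$$
Let $\Delta\lambda$ be a small multiple of $(NT)^{-1/2}$, and apply Le Cam's two-point method \cite[Chapter 2]{Ts}. \qed

\subsection{Proof of Theorem \ref{thm:eq}}

For a constant input $m$, Lemmas \ref{lem:lyap} and \ref{lem:forget} show that \eqref{eq:driven} has a unique invariant law $\pi^{\vartheta,m}$. This law integrates every $V_K$, and $\nu_t^{\vartheta,m}(\phi)\to\pi^{\vartheta,m}(\phi)$ for $\phi\in\mathcal T$. An equilibrium is thus a law $\mu=\pi^{\vartheta,m}$ with $m=\mu(x)$. The identity $\mu(L|z|^2)=0$ and \eqref{eq:energy} give $|m|\le C_1$, so we may take $R=C_1$.

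Let $\mu=\pi^{\vartheta,m}$ and $\tilde\mu=\pi^{\tilde\vartheta,\tilde m}$. Letting $T\to\infty$ in Theorem \ref{thm:stab} and in Lemma \ref{lem:lip}, we get
$$|\vartheta-\tilde\vartheta|\le C\max_{j\le J}\big|\pi^{\vartheta,m}(x^j)-\pi^{\tilde\vartheta,m}(x^j)\big|\le C\max_{j\le J}|\mu(x^j)-\tilde\mu(x^j)|+C|m-\tilde m|.$$
Here $m-\tilde m=\mu(x)-\tilde\mu(x)$. Lemma \ref{lem:lip} also gives $\|\mu-\tilde\mu\|_*\le C(|\vartheta-\tilde\vartheta|+|m-\tilde m|)$, which proves the inequality.

The set of pairs $(\vartheta',m')\in\Theta\times[-R,R]$ with $\pi^{\vartheta',m'}(x)=m'$ is compact. Choose in it a pair whose first $J$ voltage moments are closest to the empirical ones. The error in $\vartheta$ is then at most a constant times the largest error of the empirical moments, whose mean square is $O(1/N)$. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

Choose $\mathcal B$ and $R$ large enough to contain both parameters and both inputs. By Theorem \ref{thm:tail}(i), $\Lambda_t(q)\sim\frac14\,3^{4/3}D^{1/3}q^{4/3}$. The voltage marginal at a time $t>0$ therefore determines $D$. The next two terms of the expansion determine $\lambda$ and $\mathcal I_t$.

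Let $0<t<t'$. Since $r\mapsto r/(e^r-1)$ is strictly decreasing, the ratio
$$\mathcal I_{t}/\mathcal I_{t'}=(1-e^{-6bt/5})/(1-e^{-6bt'/5})$$
has a positive logarithmic derivative in $b$. Two marginals thus determine $b$, and then $c$.

Suppose that the marginals agree on $[0,T]$. The first identity in \eqref{eq:elim} determines $\E Y_t$, and the equation $(\E Y)'=c\,\E X+a-b\,\E Y$ determines $a$. Next, the evolution equation of $\mu_t(x^{j+1}y^k)$ expresses $\mu_t(x^jy^{k+1})$ through moments of degree at most $k$ in $y$ and one time derivative of such a moment. By induction on $k$, all joint moments agree on $[0,T]$. The initial laws have compact support, so they coincide. \qed

\end{document}
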